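# A Short Proof of the SMD Approximation Guarantee for DNN Resource Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sum-of-ratios multi-dimensional-knapsack decomposition (SMD) of Yu, Wu, Ji and Liu schedules deep neural network (DNN) training jobs by solving a continuous relaxation, rounding it at random, and solving a knapsack problem. Their main theorem turns the approximation ratios of the two solvers into a probabilistic guarantee on total utility. This note makes three contributions. i) For the relaxation that keeps at least one worker and one parameter server per job, we show that no rounding outcome exceeds a resource limit. Moreover, every positive outcome increases the completion time by a factor of at most $4/M_\delta$, where $M_\delta$ is SMD's scaling factor. ii) With this relaxation and the published rule of redrawing until feasible, we deduce the main theorem with probability one and a better constant, using no tail inequality. iii) We show by examples that the theorem fails if the relaxation drops these lower bounds, or if the algorithm simply gives up after its prescribed number of draws.

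## I. Introduction

A cluster that trains DNNs must decide which jobs to admit and how many workers and parameter servers (PSs) to give each of them. Yu, Wu, Ji and Liu [1] proposed SMD for this problem. Their main result [1, Theorem 5] states that, with probability greater than $(1-(\delta/8)^F)^I$, SMD returns a feasible schedule whose utility is at least $\mu'(1-\epsilon_2)/\mu^*$ times the optimum. All symbols are defined in Sections III and IV.

The difficulty lies in the rounding step. The completion time is a sum of ratios, so rounding puts random variables in denominators, and several packing constraints must hold at once. The analysis in [1] passes through a probabilistic lemma for programs with any number of variables, and then combines failure probabilities over repeated draws and over jobs.

However, each job has only two variables, and this makes it possible to treat all rounding outcomes at once. Throughout, we relax "positive integer" to "real number at least one" and take the two solvers' ratios as given, as the theorem in [1] does. Our results are as follows.

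- **Rounding.** The slack created by SMD's scaling always absorbs the rounding error. Also, a positive rounded value is within a factor in $[M_\delta/2,2]$ of the fractional one, which controls every ratio in the objective (Lemma 1).
- **The main theorem.** With the published redrawing loop, the guarantee holds with probability one, and the rounding loss $(24/M_\delta+4)/\delta$ improves to $4/M_\delta$ (Theorem 2). One draw is enough if zeros are raised to one.
- **The conventions.** Two examples show that the lower bounds in the relaxation, and some treatment of zero draws, are needed for the original statement to be true.

Section II discusses earlier work, and Section III gives the model. Section IV describes SMD and contains the proof. Section V presents the examples, and Section VI concludes.

## II. Related Work

Scaling a fractional solution and then rounding it at random goes back to Raghavan and Thompson [2]. The usual analysis applies Markov's inequality to the cost, a Chernoff bound to each constraint, and a union bound (see, e.g., [3, Lemma 1]). Yu *et al.* [4] use the same rounding scheme for online scheduling. Our feasibility argument uses the observation that rounding adds at most a row sum to a packing constraint, which appears in Kolliopoulos and Young [3, Theorem 6]. The factor-two estimates for rounding that we use are folklore.

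Geometric grids for sums of ratios and related objectives are also established [5], [6], and we claim no novelty for the grid arguments below. The knapsack scheme is due to Frieze and Clarke [7]. The training speed model builds on Optimus [8].

The closest work is [1], to which the formulation, the algorithm and the theorem belong. Its proofs are deferred to a technical report that we were unable to consult, so our comparison is with its published chain of statements. We know of no other proof. Our argument differs in two respects:

1. The cost bound in [1, Lemma 3] has the Markov form: it loses a factor $1/\delta$ and may fail with probability $\delta$. Ours holds for every positive outcome.
2. In [1], $M_\delta$ is the value at which the Chernoff expression $\exp(-(1-M)^2W/(3M))$ equals the stated violation probability $\delta/(2R)$. We show that, for the same $M_\delta$, violations do not occur. There are then no failure probabilities to combine.

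We neither use nor reprove the general-dimensional form of [1, Lemma 3].

## III. System Model and Problem Formulation

### A. General Problem Formulation

Let $\mathcal I$ be a set of $I\ge1$ jobs and $\mathcal R$ a set of $R\ge1$ resource types. The constant $\delta/8$ in [1] corresponds to $R=4$. A worker and a PS of job $i$ use $O^r[i]\ge0$ and $G^r[i]\ge0$ units of resource $r$, respectively. If admitted, the job reserves $v^r[i]\ge0$ units of the capacity $C^r\ge0$.

With $w$ workers and $p$ PSs, job $i$ has completion time $T_i(w,p)$. Its utility $\mu_i$ is a nonnegative, non-increasing function of this time. The problem is to choose an admitted set $S\subseteq\mathcal I$ and allocations:

$$\text{Maximize}\quad \sum_{i\in S}\mu_i\big(T_i(w[i],p[i])\big)\tag{1}$$

$$\text{subject to}\quad \sum_{i\in S}v^r[i]\le C^r,\qquad r\in\mathcal R,\tag{2}$$

$$O^r[i]\,w[i]+G^r[i]\,p[i]\le v^r[i],\qquad i\in S,\ r\in\mathcal R,\tag{3}$$

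$$w[i],p[i]\in\{1,2,\dots\},\qquad i\in S.\tag{4}$$

Write $\mathrm{OPT}$ for the optimal value.

The relaxed domain $\Omega_i$ consists of the real pairs $w,p\ge1$ that satisfy (3). The generic program in [1] is displayed with nonnegative variables, but [1] also requires all numerators and denominators to be positive on its domain, which excludes the axes. We keep the lower bounds supplied by (4). Example 1 shows that the theorem is false without them.

As in [1], each $\Omega_i$ is nonempty and bounded. In particular, it contains $(1,1)$. Let $\tau_i^*$ be the minimum of $T_i$ over the integer points of $\Omega_i$. We drop the index $i$ when discussing one job.

### B. Completion Time Modeling

For synchronous and asynchronous training, respectively, the completion time in [1] is

$$T=\theta_1w+\theta_2p+\theta_3+\theta_4\frac wp+\frac{\theta_5}{w},\qquad T=\theta_1'+\theta_2'\frac pw+\frac{\theta_3'}w+\frac{\theta_4'}p,\tag{5}$$

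with nonnegative coefficients that are not all zero. We need only the following property.

**(P)** *$T$ is a nonnegative linear combination of ratios whose numerator and denominator are each one of $1,w,p$.*

## IV. Solution Approach

Fix $\epsilon_1,\epsilon_2\in(0,1)$, $\delta\in(0,1]$ and an integer $F\ge1$. SMD has three steps.

*Step 1) Solving the relaxation:* For each job, find $(\bar w,\bar p)\in\Omega$ with

$$T(\bar w,\bar p)\le(1+\epsilon_1)\min_\Omega T\le(1+\epsilon_1)\tau^*.\tag{6}$$

*Step 2) Scaling and rounding:* Let $W$ be the smallest of the ratios $v^r[i]/O^r[i]$ and $v^r[i]/G^r[i]$ that have a nonzero denominator. Thus $W\ge1$ and $O^r,G^r\le v^r/W$. (The proofs are unchanged if $W$ is computed separately for each job.) Set

$$M=M_\delta=1+a-\sqrt{a^2+2a},\qquad a=\frac{3\ln(2R/\delta)}{2W}.\tag{7}$$

This is the root in $(0,1)$ of $(1-M)^2=2aM$. Since $3\ln2>2$, it satisfies

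$$W(1-M)^2>2M.\tag{8}$$

A *draw* rounds $M\bar w$ and $M\bar p$ independently, each up with probability equal to its fractional part and otherwise down. Following [1, Algorithm 2], make $F$ independent draws, and then continue until a draw satisfies (3) and (4). Let $\hat\tau_i$ be the completion time of the draw returned for job $i$.

*Step 3) Solving the knapsack problem:* Find a set $\hat S$ satisfying (2) such that

$$\mathrm{ALG}:=\sum_{i\in\hat S}\mu_i(\hat\tau_i)\ge(1-\epsilon_2)\sum_{i\in S}\mu_i(\hat\tau_i)\quad\text{for every $S$ satisfying (2).}\tag{9}$$

In [1, Theorem 5], $\epsilon_1$ and $\epsilon_2$ are defined as the performance ratios of the two solvers, so (6) and (9) are part of its setting. Section IV-B shows how to attain them.

### A. Performance Analysis

We first bound every outcome of the rounding step.

**Lemma 1 (Rounding).** *Let $(\bar w,\bar p)\in\Omega$, let $M$ be given by (7), and let $w,p$ be integers with $|w-M\bar w|<1$ and $|p-M\bar p|<1$. Then:*

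*(i) $(w,p)$ satisfies the packing constraints (3);*

*(ii) if $w,p\ge1$, then $T(w,p)\le(4/M)\,T(\bar w,\bar p)$.*

*Proof.* (i) Suppose $M\le1/2$. Either $w\le1\le\bar w$, or $w\ge2$ and $w\le2(w-1)<2M\bar w\le\bar w$. Likewise $p\le\bar p$, so (3) is inherited from $(\bar w,\bar p)$.

Suppose $M>1/2$. By (8), $W(1-M)>2M/(1-M)>2$. Hence, for every $r$,

$$O^rw+G^rp\le Mv^r+O^r+G^r\le\Big(M+\frac2W\Big)v^r\le v^r.$$

(ii) We have $M\bar w<w+1\le2w$ and $w<M\bar w+1\le2\bar w$, and similarly for $p$. So, in passing from $(\bar w,\bar p)$ to $(w,p)$, each numerator and denominator in (P) is multiplied by a number in $[M/2,2]$. Each ratio therefore grows by a factor of at most $4/M$. ∎

As in [1], define

$$\mu^*=\max_i\mu_i(\tau_i^*),\qquad \mu'=\min_i\mu_i\Big(\tau_i^*(1+\epsilon_1)\frac{24/M+4}{\delta}\Big).$$

We take $\mu^*>0$, since otherwise $\mathrm{OPT}=0$ and every feasible schedule is optimal.

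**Theorem 2 (Overall Approximation Ratio).** *In the model of Section III, suppose that Steps 1 and 3 satisfy (6) and (9). Let $S^*$ be the admitted set of an optimal schedule. With probability one, SMD stops and returns a feasible schedule with*

$$\mathrm{ALG}\ \ge\ (1-\epsilon_2)\sum_{i\in S^*}\mu_i\Big(\frac{4(1+\epsilon_1)}{M}\,\tau_i^*\Big)\ \ge\ \frac{\mu'(1-\epsilon_2)}{\mu^*}\,\mathrm{OPT}.\tag{10}$$

*If Step 2 instead makes only $F$ draws, raises zeros to one, and returns any of the results, then the same conclusion holds for every outcome.*

*Proof.* By Lemma 1(i), a draw is feasible exactly when both coordinates are positive. This has probability $\min\{1,M\bar w\}\min\{1,M\bar p\}\ge M^2>0$, so all $I$ loops stop with probability one. In the variant with $F$ draws, a zero can only come from a number in $(0,1)$. Raising it to one therefore preserves the hypothesis of Lemma 1.

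In both cases the returned allocations satisfy (3) and (4), and $\hat S$ satisfies (2). By Lemma 1(ii) and (6),

$$\hat\tau_i\le\frac{4(1+\epsilon_1)}{M}\,\tau_i^*\qquad\text{for every }i.$$

Taking $S=S^*$ in (9) and using the monotonicity of $\mu_i$ gives the first inequality in (10). Each term of that sum is at least $\mu'$, because $4/M\le(24/M+4)/\delta$. Finally, $\mathrm{OPT}\le\sum_{i\in S^*}\mu_i(\tau_i^*)\le|S^*|\mu^*$, which gives the second inequality. ∎

Since $1>(1-(\delta/8)^F)^I$, this proves [1, Theorem 5] for all values of its parameters and for both training modes. Lemma 1 also gives the rounding guarantee of [1, Theorem 4] for the returned allocations, with ratio $4/M$ and violation probability zero.

### B. The Subroutines and Their Running Time

*1) Step 1:* The analysis of the grid search is omitted in [1], so we include it. Write $T=\zeta_1+\dots+\zeta_J$ as the sum of its $J\le5$ nonzero terms, and let $[l_j,\phi_j]\subset(0,\infty)$ be the range of $\zeta_j$ on $\Omega$. For $j<J$, take the grid $l_j(1+\epsilon_1)^k$, $k=0,1,\dots$, ending at the first value that is at least $\phi_j$. (The grid printed in [1] ends at the last value not exceeding $\phi_j$. The argument needs it to reach $\phi_j$.)

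For each grid vector $\nu$, compute

$$\Psi(\nu)=\sum_{j<J}\nu_j+\min\{\zeta_J(y):y\in\Omega,\ \zeta_j(y)\le\nu_j\text{ for all }j<J\},$$

where $\min\emptyset=\infty$. Each minimization is a linear-fractional program in two variables. Return the minimizer $\bar y$ belonging to the smallest $\Psi(\nu)$.

To verify (6), let $y^*$ minimize $T$ on $\Omega$, and round each $\zeta_j(y^*)$, $j<J$, up to the next grid value $\nu_j^*\le(1+\epsilon_1)\zeta_j(y^*)$. Then $y^*$ is feasible for $\nu^*$, and so

$$T(\bar y)\le\min_\nu\Psi(\nu)\le\Psi(\nu^*)\le(1+\epsilon_1)T(y^*).$$

*2) Step 2:* Each draw is feasible with probability at least $M^2$, so the expected number of draws per job is at most $F+M^{-2}$. Since $M+1/M=2+2a$ and $W\ge1$, this is at most $F+(2+3\ln(2R/\delta))^2$.

*3) Step 3:* For fixed $R$ and $\epsilon_2$, the scheme of Frieze and Clarke [7] finds, in polynomial time, a solution of value at least $1-\epsilon_2$ times the optimum for a 0–1 knapsack problem with $R$ constraints and nonnegative data. This gives (9). The citation matters only for efficiency, as exhaustive search also satisfies (9).

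## V. Numerical Examples

Both examples have one job with utility $\mu(t)=1/t$, four identical resources, and $C^r=v^r$.

**Example 1 (The lower bounds are needed).** For an integer $n\ge1$, take the constraint $w+p\le n+1$ and

$$T(w,p)=w+p+1+\frac{n^2w}{p}+\frac1{n^2w}.$$

Suppose Step 1 optimizes over $w,p>0$. Since $T(n^{-2},1)\le5$, its output has $\bar p\le T(\bar w,\bar p)\le10$. Every positive draw then has $p\le10$, and hence $T\ge n^2/10$.

On the other hand, $\tau^*\le T(1,n)\le5n$, so $\mathrm{ALG}/\mathrm{OPT}\le50/n$. As $n\to\infty$ we have $M\to1$, and the claimed ratio tends to $(1-\epsilon_2)\delta/(28(1+\epsilon_1))>0$. The theorem therefore fails for this relaxation when $n$ is large.

**Example 2 (Zero draws must be handled).** Take the constraint $w+p\le2$ and any $T$ of the form (5). Then $\Omega=\{(1,1)\}$ and $W=2$, so

$$1/M>1+2a\ge1+\tfrac32\ln8>4.$$

No draw violates (3), but a draw is positive only with probability $M^2<1/16$. An algorithm that rejects zeros and gives up after $F$ draws thus fails with probability greater than $(15/16)^F>(\delta/8)^F$. The published loop and the variant in Theorem 2 both avoid this failure.

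## VI. Conclusions

We proved the SMD guarantee from two elementary facts. With two variables per job, each at least one, the prescribed scaling leaves room for any rounding. A positive rounding also increases each ratio in the completion time by a factor of at most $4/M_\delta$. Given the solver ratios, the guarantee of [1] follows with probability one, provided that zero draws are redrawn or raised to one. The feasibility argument relies on there being only two variables per job, so models with many allocation variables may still need concentration bounds.
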